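\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Accuracy of the Chebyshev Rank Reduction for the Two-Dimensional Neural Field Equation with Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rank reduction of Lima and Buckwar replaces the solution of a neural field equation on a square by a polynomial of degree less than $m$ in each variable. We determine how accurate this can be when signals travel at finite speed. We assume that the data, including the kernel at the origin, are infinitely smooth and that the initial history does not depend on time. The error of best uniform approximation is then $O(m^{-7/2})$. It is $O(m^{-4})$ once a signal has had time to travel the length of a side, and $O(m^{-6})$ after it has had time to travel the diagonal. Under explicit non-vanishing conditions each order is exact in its time range. We also prove that the fully discrete method, with time step $h_t$ and Gaussian quadrature with at least two nodes on subintervals of length $h$, converges on bounded time intervals. Up to logarithmic factors in $m$ its error is $O(h_t^2+h^3+m^{-7/2})$, and the last term improves to $m^{-6}$ after three times the maximal delay.
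\end{abstract}

\section{Introduction}

Neural field equations, which go back to Wilson and Cowan \cite{WC} and Amari \cite{Amari}, model the cortex as a continuum in which each point receives input from all the others. In two dimensions their simulation is expensive: on an $N\times N$ grid, one evaluation of the integral term takes $N^4$ operations. Lima and Buckwar \cite{LB}, adapting a technique of Xie and Lin \cite{Xie}, reduced this to $m^2N^2$ by evaluating the integral at $m\times m$ Chebyshev nodes and interpolating. The gain depends on how small $m$ can be. Without delay, smooth data give a smooth solution, and the interpolation error decays faster than any power of $m$. We ask what this rate becomes when the propagation speed is finite.

We consider, on $\Omega=[-1,1]^2$ and for $0\le t\le T$, the equation
\begin{equation}\label{nfe}
c\,\frac{\partial V}{\partial t}(x,t)=I(x,t)-V(x,t)+\int_\Omega K(|x-y|)\,S\Big(V\big(y,t-\tfrac{|x-y|}{v}\big)\Big)\,dy,
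\end{equation}
with the initial condition
\begin{equation}\label{init}
V(x,t)=V_0(x),\qquad t\le0 .
\end{equation}
Here $V$ is the membrane potential, $I$ the external input, $K$ the connectivity, $S$ the firing rate, and $c,v>0$. The following assumption is in force throughout.
\begin{itemize}
\item[(H)] The function $z\mapsto K(|z|)$ is in $C^\infty(\Rb^2)$, $I\in C^\infty(\Omega\times[0,\infty))$, $V_0\in C^\infty(\Omega)$, and $S\in C^\infty(\Rb)$ is bounded together with each of its derivatives.
\end{itemize}
This includes Gaussian kernels and their differences, but not $K(r)=e^{-r}$. The right-hand side of \eqref{nfe} is a globally Lipschitz function of the history in the maximum norm. Hence there is a unique continuous solution, and it is $C^1$ in time for $t\ge0$ (see \cite{Faye,vG}). Replacing $t$ by $vt$ and $c$ by $vc$, we take $v=1$. The maximal delay is then $D=2\sqrt2$.

Algorithms for \eqref{nfe} were given by Faye and Faugeras \cite{Faye} and by Hutt and Rougier \cite{Hutt}. The error analysis of \cite{LB} concerns the equation without delay and leaves the delayed case open. Avitabile \cite{Av} showed, also without delay, that projection methods such as Chebyshev collocation converge at the rate of the projector. For the delayed equation, Polner, van der Vegt and van Gils \cite{Polner} proved error estimates for space-time finite elements, taking Sobolev regularity of the solution as a hypothesis. Spek et al.\ \cite{Spek} found that the eigenfunctions of a linearized model on a rectangle are smooth up to the boundary, but they measure distance in the $\ell^1$ norm.

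Several ingredients of our analysis are known in other settings. Weakly singular kernels produce boundary singularities \cite{Vainikko}, and polynomials approximate endpoint singularities at twice the interior rate \cite{BS,MM}. A derivative jump at the initial time is propagated and gradually smoothed by a delay equation \cite{BZ}. Retarded potentials are singular on light cones issuing from edges and vertices \cite{PS}. Negative norms give high-order estimates at positive times for parabolic problems with rough data \cite{Thomee}. We know of no earlier determination of the approximation order for \eqref{nfe}.

Let $\|\cdot\|$ be the maximum norm on $\Omega$, let $\Pi_m$ be the polynomials of degree less than $m$ in each variable, and put $E_m(f)=\min_{p\in\Pi_m}\|f-p\|$. In the present paper we prove that, under (H), $E_m(V(\cdot,t))=O(m^{-\sigma})$ with the following exponents.
\[
\begin{array}{|c|c|l|}
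\hline
\text{time}&\sigma&\text{limiting singularity}\\ \hline
0<t<2&7/2&\text{straight fronts emitted by the sides}\\
2\le t<D&4&\text{circular fronts emitted by the corners}\\
t>D&6&\text{a term }d^3\log d\text{, with }d\text{ the distance to a side}\\ \hline
\end{array}
\]
Each exponent is exact whenever an explicit amplitude does not vanish (Theorem \ref{th:lower}). We then prove that the complete method of \cite{LB}, with its implicit equations solved exactly, converges for the delayed equation (Theorem \ref{th:conv}). Up to logarithms it attains the above orders in $m$ for $t<D$ and for $t>3D$. In particular, the larger errors committed at the start do not persist. For $D<t\le3D$ we prove only order $9/2$ for the method.

Sec.~2 deals with the approximation of the exact solution. In Sec.~3 we analyse the stability, error and cost of the numerical method. Sec.~4 contains examples, and Sec.~5 the conclusions.

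\section{Approximation of the Solution}

\subsection{Preliminaries}
The letter $C$ denotes constants independent of the discretization parameters. When we say that a function depending on parameters belongs to some space, we mean that its norm is bounded uniformly in them. We write $\cC^\sigma$ for the H\"older space if $\sigma$ is not an integer, and for $W^{\sigma,\infty}$ if it is. The space $\cA^\sigma$ has the norm $\|f\|+\sup_m m^\sigma E_m(f)$. We use the following classical facts \cite{DL,Timan}.
\begin{itemize}
\item (Jackson) If $f(\cos\theta)$ is of class $\cC^\sigma$, the error of best approximation of $f$ on $[-1,1]$ is $O(m^{-\sigma})$. On $\Omega$ it suffices to have such a bound in each variable separately, as one sees by applying de la Vall\'ee Poussin means in both variables.
\item (Bernstein) For non-integer $\sigma$, $f\in\cA^\sigma$ if and only if $f(\cos\theta_1,\cos\theta_2)$ is of class $\cC^\sigma$. In that case also $S(f)\in\cA^\sigma$.
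\item (Markov, Bernstein) If $p\in\Pi_n$, then $\|\partial_1^jp\|\le n^{2j}\|p\|$ and $|\partial_\theta^j\,p(\cos\theta,x_2)|\le n^j\|p\|$. Hence $|\partial_1^jp|\le Cn^j\|p\|$ at a fixed distance from $\partial\Omega$.
\end{itemize}

We write $r=|x-y|$ and introduce the operators
\[
Rf(x,t)=\int_\Omega K(r)f(y,t-r)\,dy,\quad Gf(t)=\frac1c\int_0^te^{-(t-s)/c}f(s)\,ds,\quad Jf(t)=\int_0^tf(s)\,ds .
\]
They act on functions extended by zero to $t<0$, and they commute. Let
\[
u=S(V)-S(V_0),\qquad q=S'(V),\qquad w=Gu,\qquad \kappa_0=\int_\Omega K(r)S(V_0(y))\,dy .
\]
Then \eqref{nfe}--\eqref{init} can be written in either of the forms
\begin{equation}\label{int}
cV_t=I+\kappa_0-V+Ru,\qquad V=W+Rw,
\end{equation}
where $W=e^{-t/c}V_0+G(I+\kappa_0)$ is smooth. The initial rate of change of the firing rate is the smooth function
\begin{equation}\label{g}
g=u_t(\cdot,0+)=S'(V_0)\,\big(I(\cdot,0)+\kappa_0-V_0\big)/c .
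\end{equation}

\subsection{Regularity in Time}
Let $d_1(x),\dots,d_4(x)$ be the distances from $x$ to the sides, and
\[
\beta(x,t)=1+\sum_{\ell:\ d_\ell(x)<t}\big(t-d_\ell(x)\big)^{-1/2}.
\]
Denote by $\cX$ the class of bounded functions on $\Omega\times[0,T]$ which are absolutely continuous in $t$, with $|f_t|\le C\beta$. It is an algebra, and its elements are $\cC^{1/2}$ in $t$. We first check that
\begin{equation}\label{beta}
\int_\Omega\beta(y,t-r)\,dy\le C .
\end{equation}
In polar coordinates centred at $x$, with the angle measured from the inward normal of side $\ell$, we have $t-r-d_\ell(y)=s-ar$, where $s=t-d_\ell(x)$ and $a=1+\cos\theta$. Only $s>0$ contributes, and the integral of $(s-ar)^{-1/2}$ over $0<r<\min(D,s/a)$ is at most $C\min(s^{-1/2},s^{1/2}/a)$. Since $a$ is comparable to $(\theta-\pi)^2$, the integral of this bound over $\theta$ is bounded independently of $s$. This proves \eqref{beta}.

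For smooth $\phi$, let $M\phi(x,t)$ be the integral of $K(t)\phi$ over the part of the circle $r=t$ lying in $\Omega$:
\[
M\phi(x,t)=\int_{\{\theta:\ x+te_\theta\in\Omega\}}tK(t)\,\phi(x+te_\theta)\,d\theta,\qquad e_\theta=(\cos\theta,\sin\theta).
\]
Side $\ell$ removes an arc of half-angle $\arccos(d_\ell/t)$. Therefore $\partial_tM\phi$ is an integral of the same kind, with the integrand differentiated, minus the endpoint term
\[
\cN\phi(x,t)=K(t)\sum_{z\in\partial\Omega,\ |x-z|=t}\frac{d\,\phi(z)}{\sqrt{t^2-d^2}} .
\]
Here $d$ is the distance from $x$ to the side containing $z$. Clearly $|\cN\phi|\le C\beta$. Applying the same argument to the differentiated integral, we get
\begin{equation}\label{M}
M\phi\in\cX,\qquad \partial_tM\phi+\cN\phi\in\cX .
\end{equation}
If $\nu$ is the outward normal, the substitution $t=|x-z|$ gives, for $x$ in the interior and continuous $\chi$,
\begin{equation}\label{N}
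\int_0^\infty\cN\phi(x,t)\chi(t)\,dt=\int_{\partial\Omega}K(|x-z|)\,\phi(z)\,\frac{(z-x)\cdot\nu(z)}{|z-x|}\,\chi(|x-z|)\,ds_z .
\end{equation}

For $f\in\cX$, writing $f=f(\cdot,0)+Jf_t$ shows that $\partial_tRf=Rf_t+M[f(\cdot,0)]$. By \eqref{beta}, $Rf$ is Lipschitz in $t$. We can now differentiate \eqref{int} repeatedly, each line supplying the bound needed for the next:
\begin{align}
cV_{tt}&=I_t-V_t+Ru_t,\label{V2}\\
cV_{ttt}&=I_{tt}-V_{tt}+Ru_{tt}+Mg,\notag\\
c\,\partial_t^4V&=I_{ttt}-V_{ttt}+Ru_{ttt}+M[u_{tt}(\cdot,0)]+\partial_tMg .\notag
\end{align}
The terms $Rf$ and $M\phi$ vanish at $t=0$, so the first three time derivatives of $V$ and $u$ at $t=0+$ are smooth functions of $x$. The last line shows that $V_{ttt},u_{ttt}\in\cX$. Using it once more, with \eqref{M}, we find $c\,\partial_t^4V+\cN g\in\cX$. Finally, $cw_t=u-w$, and for $t>D$ the function $\beta$ is bounded and $\cN g=0$. We have obtained the following result.

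\begin{theorem}\label{th:time}
Under (H), $\partial_t^jV$, $\partial_t^ju$, $\partial_t^jq$ for $j\le3$, and $\partial_t^jw$ for $j\le4$, belong to $\cX$. So does $\partial_t^5w+c^{-2}q\,\cN g$. In particular, $w$ is $\cC^{9/2}$ in time on $[0,T]$ and $\cC^6$ on $[D,T]$. Its Taylor polynomial of degree four at $t=0+$ is $w_2t^2+w_3t^3+w_4t^4$, with $w_j\in C^\infty(\Omega)$ and $w_2=g/(2c)$.
\end{theorem}

Some regularity in space follows at once. If $i\in\{1,2\}$ and $f$ is $\cC^i$ in time on $[t-D,t]$, then $Rf(\cdot,t)\in\cC^i(\Omega)$, because the second derivatives of $r$ are integrable. The jump of $u_t$ at time zero contributes to \eqref{V2} the term $\int_{\Omega\cap\{r<t\}}K(r)g(y)\,dy$, which is Lipschitz in $x$. Hence
\begin{equation}\label{easy}
V,\,w,\,w_t\in\cC^2(\Omega),\quad V_t,\,V_{tt}\in\cC^1(\Omega)\quad(t\ge0);\qquad V_t,\,V_{tt},\,w_{ttt}\in\cC^2(\Omega)\quad(t\ge D).
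\end{equation}

\subsection{Wave Fronts}
The singularities in space are carried by the operators
\[
\Gamma_j\phi=\int_\Omega K(r)\,r^j\phi(y)\,dy,\qquad F_j\phi=\int_\Omega K(r)\,(r-t)_+^j\,\phi(y)\,dy .
\]
For bounded $\phi$, the function $\Gamma_j\phi$ is smooth if $j$ is even. If $j$ is odd it belongs to $\cC^{j+3/2}(\Omega)$, since the derivatives of the kernel of orders $j+1$ and $j+2$ are $O(r^{-1})$ and $O(r^{-2})$.

Now let $\phi$ be smooth and $j\ge2$. Put $a_j(z)=\partial_1^j[K(|z|)(|z|-t)^j]$. Expanding the power, we find that for bounded $|z|\ge t$
\[
|a_j|\le C,\qquad|\partial_1a_j|\le C/|z|,\qquad|\partial_1a_2|\le C(1+t/|z|^2).
\]
An integration by parts in $y_1$ gives
\begin{equation}\label{parts}
\partial_1^{j+1}F_j\phi=A^-(1+x_1)-(-1)^jA^+(1-x_1)+\partial_1^jF_j(\partial_1\phi),
\end{equation}
where $A^\pm(d)$ is the integral of $a_j(d,x_2-y_2)\phi(\pm1,y_2)$ over those $y_2\in[-1,1]$ with $d^2+(x_2-y_2)^2>t^2$. For $d>0$ the derivative of $A^\pm$ has two parts. The integral of $\phi\,\partial_1a_j$ is continuous in $d$ and is $O(1+|\log d|)$; for $j=2$ it is $O(1)$. If $d<t$, the moving endpoints add
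\[
j!\,K(t)\Big(\frac dt\Big)^j\frac{d}{\sqrt{t^2-d^2}}\sum_z\phi(z)=O\big((t-d)^{-1/2}\big),
\]
where $z$ runs over the points of that side at distance $t$ from $x$. Thus $A^\pm\in\cC^{1/2}$. Applying \eqref{parts} also to the derivatives of $\phi$, and exchanging the variables, we conclude that
\begin{equation}\label{Fj}
F_j\phi\ \text{ is of class }\cC^{j+3/2}\text{ in each space variable, uniformly in }t\in[0,T].
\end{equation}
For $F:=F_2w_2$ the computation gives
\begin{equation}\label{F4}
\partial_1^4F(x,t)=\frac{K(t)}{c\,t^2}\sum_z\frac{|x_1-z_1|^3}{|x_2-z_2|}\,g(z)+O(1).
\end{equation}
The sum is over the points $z$ of the two vertical sides with $|x-z|=t$, and the $O(1)$ term is continuous in $x_1\in(-1,1)$. If $t\ge2$, the right-hand side is $O((1-x_1^2)^{-1/2})$, so $F(\cos\theta,x_2,t)$ is $\cC^4$ in $\theta$.

To relate these operators to $V$, let $\hat w$ be the extension of $w$ to negative times by the Taylor polynomial of Theorem \ref{th:time}. It is $\cC^{9/2}$ on $[-D,T]$, and
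\begin{equation}\label{hat}
Rw=\int_\Omega K(r)\,\hat w(y,t-r)\,dy-F_2w_2+F_3w_3-F_4w_4 .
\end{equation}
Expand $\hat w(y,t-r)$ in powers of $r$ up to degree four. The remainder $\varrho(y,r)$ is $\cC^{9/2}$ in $r$, with $\partial_r^i\varrho=O(r^{9/2-i})$ for $i\le4$. Hence $\varrho(y,|x-y|)$ is $\cC^{9/2}$ in $x$. The polynomial part produces the terms $(-1)^j\Gamma_j\partial_t^jw/j!$, all of which are in $\cC^{9/2}(\Omega)$ except the one with $j=1$. This yields a decomposition of the solution.

\begin{theorem}\label{th:dec}
Under (H), for $0\le t\le T$,
\begin{equation}\label{dec}
V=-\Gamma_1w_t-F+H,
\end{equation}
where $H$ is $\cC^{9/2}$ and $F$ is $\cC^{7/2}$ in each space variable. For $t\ge2$ we have $F(\cdot,t)\in\cA^4$.
\end{theorem}

The integration by parts used in \eqref{parts} also applies to $\Gamma_1w_t$, whose kernel has second derivatives $O(1/r)$. With \eqref{easy} and \eqref{dec} it gives
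\begin{equation}\label{log}
|\partial_1^3V|+|\partial_1^3w|\le C\big(1+|\log(1-x_1^2)|\big).
\end{equation}

\subsection{The Boundary Singularity}
In general $\Gamma_1\phi$ is not three times differentiable up to the boundary, yet it can be approximated with order six. To show this we use the Legendre operator $L=\partial_1(1-x_1^2)\partial_1$, which can be integrated by parts without boundary terms. The same property underlies the commutation relation of Slepian and Pollak \cite{SP}.

For a smooth function $f$ of one variable, $(1-x^2)f'=\int_{\pm1}^xLf$, so $\|f'\|\le\|Lf\|$. Since $\partial_\theta^2f(\cos\theta)=Lf+xf'$, Jackson's theorem gives $E_m(f)\le Cm^{-2}\|Lf\|$. Now $Lf$ has mean zero, and $L$ maps the polynomials of degree less than $m$ onto those of them with mean zero. Subtracting a polynomial from $f$ therefore gives $E_m(f)\le Cm^{-2}E_m(Lf)$. By iteration,
\begin{equation}\label{jack}
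E_m(f)\le Cm^{-8}\|L^4f\| .
\end{equation}
On $\Omega$ the corresponding term in $x_2$ must be added; it is estimated in the same way.

Let $j\in\{1,3\}$. With a smooth dyadic partition of unity, write $\Gamma_j=\sum_\delta\Gamma^\delta$, where $\delta=4,2,1,\frac12,\dots$ and the kernel $k_\delta(x-y)$ of $\Gamma^\delta$ is supported in $r\le2\delta$ and has derivatives $O(\delta^{j-i})$ of order $i$. In the variables $z=x_1-y_1$ and $\zeta=x_1+y_1$,
\[
L_x-L_y=-z\zeta(\partial_z^2+\partial_\zeta^2)+(4-z^2-\zeta^2)\partial_z\partial_\zeta-2z\partial_\zeta-2\zeta\partial_z .
\]
The coefficient of $\partial_z^2$ contains the factor $z$. Each application of $L_x-L_y$ thus costs only one power of $\delta$, that is, $(L_x-L_y)^ik_\delta=O(\delta^{j-i})$. For $p\in\Pi_n$ we have $\|Lp\|\le2n^2\|p\|$ and
\[
L^4\Gamma^\delta p=\sum_{i=0}^4\binom4i\int_\Omega\big[(L_x-L_y)^ik_\delta\big]\,L^{4-i}p\,dy .
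\]
Hence $\|L^4\Gamma^\delta p\|\le C\delta^{j+2}(n^2+\delta^{-1})^4\|p\|$. We also have the direct bounds $\|L^4\Gamma^\delta p\|\le C\delta^{j-6}\|p\|$ and $\|\Gamma^\delta p\|\le C\delta^{j+2}\|p\|$. Let $\|p\|=1$ and $j+2<\sigma\le6$. By \eqref{jack},
\begin{align*}
E_m(\Gamma_jp)&\le C\sum_{\delta\ge1/n}\delta^{j+2}(m\delta)^{-\sigma}+C\sum_{\delta<1/n}\delta^{j+2}\Big[\Big(\frac nm\Big)^\sigma+\min\big(1,(m^2\delta)^{-4}\big)\Big]\\
&\le Cm^{-\sigma}n^{\sigma-j-2}.
\end{align*}
Here we used $\sum_\delta\delta^3\min(1,(m^2\delta)^{-4})\le Cm^{-6}$. Any $\phi\in\cA^s$ is a sum of polynomials $p_i\in\Pi_{2^i}$ with $\|p_i\|\le C2^{-is}$. So $\Gamma_j\phi\in\cA^\sigma$ whenever $s>\sigma-j-2$. We record the cases needed below.

\begin{theorem}\label{th:gamma}
Under (H), the maps $\Gamma_1:\cA^2\to\cA^{9/2}$, $\Gamma_1:\cA^{7/2}\to\cA^6$ and $\Gamma_3:\cA^2\to\cA^6$ are bounded.
\end{theorem}

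\subsection{Upper Bounds}
By \eqref{easy} and Theorems \ref{th:dec} and \ref{th:gamma},
\begin{equation}\label{VF}
V+F\in\cA^{9/2}.
\end{equation}
Thus $V\in\cA^{7/2}$ for all $t$, and $V\in\cA^4$ for $t\ge2$. It follows that $u,w,w_t\in\cA^{7/2}$. Since $3JF=\Gamma_3w_2-F_3w_2$, we also have $JV\in\cA^{9/2}$.

Suppose next that $f(y,r)$ is $\cC^6$ in $r\in[0,D]$. Expand it in $r$ up to degree five. As in the proof of Theorem \ref{th:dec}, the remainder and all powers other than $r$ and $r^3$ contribute functions in $\cC^6(\Omega)$. Theorem \ref{th:gamma} then shows that
\begin{equation}\label{six}
\partial_rf(\cdot,0)\in\cA^{7/2},\quad\partial_r^3f(\cdot,0)\in\cA^2\quad\Longrightarrow\quad\int_\Omega K(r)f(y,r)\,dy\in\cA^6 .
\end{equation}
Write the analogue of \eqref{hat} for $RJ^3w$. Its integral term is covered by \eqref{six}, and its other terms, which involve $F_5,F_6,F_7$, by \eqref{Fj}. Hence $J^3V\in\cA^6$ for all $t$.

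It remains to treat $V$ itself for $t\ge t_*>D$. Let $\eta=t_*-D$, and let $\psi(r)$ be smooth, equal to $1$ near $0$ and to $0$ for $r\ge\eta$. By Theorem \ref{th:time} and \eqref{easy}, the implication \eqref{six} applies to $f=\psi(r)w(y,t-r)$. We shall show that the other part of $Rw$,
\[
Y(x,t)=\int_\Omega(1-\psi(r))K(r)\,w(y,t-r)\,dy,
\]
is $\cC^6$ in each space variable. This part contains the reflections of the fronts at the boundary.

We have $\partial_1^5Y=\sum_{i\le5}\int_\Omega\alpha_i(x-y)\,\partial_t^iw(y,t-r)\,dy$ with smooth $\alpha_i$. By \eqref{beta}, an integral of this form with a density in $\cX$ is Lipschitz in $x$. By Theorem \ref{th:time}, it is therefore enough to bound the $x_1$-derivative of
\[
Z(x,t)=\int_\Omega\alpha_5(x-y)\,(q\,\cN g)(y,t-r)\,dy .
\]
Let $\chi\in C_c^\infty(t_*,T)$ and $\Phi=|x-y|+|y-z|$. From \eqref{N},
\[
\int Z\chi\,dt=\int_{\partial\Omega}\int_\Omega b\,\chi(\Phi)\,dy\,ds_z,
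\]
where
\[
b=\alpha_5(x-y)\,q(y,|y-z|)\,K(|y-z|)\,g(z)\,\frac{(z-y)\cdot\nu(z)}{|z-y|} .
\]
On the set $\Phi\ge t_*$, both $|x-y|$ and $|y-z|$ are at least $\eta$. There $\Phi$ is smooth, and $b$ is smooth in $x$ and Lipschitz in $y$. Moreover $|\nabla_y\Phi|\ge\eta/D$ on this set, because $\Phi$ is convex in $y$ and is at most $D$ at $y=z$. Differentiate in $x_1$, write $\chi'(\Phi)=|\nabla_y\Phi|^{-2}\,\nabla_y\Phi\cdot\nabla_y[\chi(\Phi)]$, and apply the divergence theorem in $y$. The result is
\begin{equation}\label{Z}
\Big|\partial_1\int Z\chi\,dt\Big|\le C\int_{\partial\Omega}\int_\Omega|\chi(\Phi)|\,dy\,ds_z+C\int_{\partial\Omega}\int_{\partial\Omega}|\chi(\Phi)|\,ds_y\,ds_z .
\end{equation}

We claim that both terms are at most $C\|\chi\|_{L^1}$. Consider any convex function on a square whose minimum is at most $D$, and let $\mu(s)$ be the area of its sublevel set at height $s$. Contracting towards a minimum point shows that
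\[
\mu(s')\le\Big(\frac{s'-D}{s-D}\Big)^2\mu(s),\qquad s'>s>D .
\]
Hence $\mu$ is Lipschitz on $[t_*,\infty)$. This settles the first term of \eqref{Z}, for each $z$. It also settles the second when $y$ and $z$ range over equal or adjacent sides, since $\Phi$ is convex in $(y,z)$ and $y=z$ is then possible. On opposite sides, $\Phi=\sqrt{d^2+a^2}+\sqrt{4+a'^2}$. Here $d$ is the distance from $x$ to the side of $y$, and the tangential components $a,a'$ of $y-x$ and $z-y$ can be taken as integration variables. The distributions of the two summands have densities at most $C(s-d)^{-1/2}$ on $s>d$ and $C(s-2)^{-1/2}$ on $s>2$. Their convolution is bounded, and the claim follows.

By duality, the distributional derivative $\partial_1Z$ is a bounded function of $(x,t)$, and so is $\partial_1^6Y$. Since $Y$ is continuous, the resulting bound on its sixth differences holds for every $x_2$ and every $t\in[t_*,T]$. The same argument applies to $x_2$. We have proved the upper bounds.

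\begin{theorem}\label{th:upper}
Assume (H) and fix $t_*>D$. For $t\le T$,
\[
E_m(V(\cdot,t))\le C\begin{cases}m^{-7/2},&t\ge0,\\ m^{-4},&t\ge2,\\ m^{-6},&t\ge t_*.\end{cases}
\]
Moreover, $E_m(JV(\cdot,t))\le Cm^{-9/2}$ and $E_m(J^3V(\cdot,t))\le Cm^{-6}$ for all $t\in[0,T]$.
\end{theorem}

\subsection{Lower Bounds}
We use the standard dyadic argument for inverse theorems. Let $f\in\cA^\sigma$ and $a>\sigma$. Suppose that for all large $n$ there are uniformly bounded functionals $\ell_n$ on $C(\Omega)$ with
\begin{equation}\label{ell}
|\ell_n(f)|\ge C^{-1}n^{-\sigma},\qquad|\ell_n(p)|\le C(i/n)^a\|p\|\quad(p\in\Pi_i).
\end{equation}
Write the best approximation to $f$ from $\Pi_m$ as a telescoping sum of best approximations of dyadic degrees. This gives $C^{-1}n^{-\sigma}\le CE_m(f)+Cn^{-a}m^{a-\sigma}$. Taking for $n$ a large fixed multiple of $m$, we get $E_m(f)\ge C^{-1}m^{-\sigma}$. We now construct $\ell_n$ in each of the three time ranges. In the first two, \eqref{VF} allows us to work with $F$ instead of $V$.

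Let $0<t<2$ and $K(t)\ne0$, and suppose that $g$ does not vanish identically on $\partial\Omega$. After a rotation of the square, $g(-1,x_2)\ne0$ for some $|x_2|<1$. Let $x_1\uparrow t-1$ in \eqref{F4}. Two points $z$ of the left side tend to $(-1,x_2)$, while the terms from the right side are absent or bounded. So $\partial_1^4F$ is asymptotic to a non-zero multiple of $(t-1-x_1)^{-1/2}$. The backward fourth difference in $x_1$ at $(t-1,x_2)$, with step $1/n$, satisfies \eqref{ell} with $\sigma=7/2$ and $a=4$.

Let $2\le t<D$ and $K(t)\ne0$, and suppose that $g\ne0$ at a corner. Choose an interior point $x^*$ at distance $t$ from this corner and from no other. As $x_1$ crosses $x_1^*$, with $x_2=x_2^*$, exactly one term enters or leaves the sum \eqref{F4}. The others are continuous, so $\partial_1^4F$ has a non-zero jump. Let $\ell_n$ be the forward minus the backward fourth difference at $x^*$, with step $1/n$. It annihilates quartics and satisfies \eqref{ell} with $\sigma=4$ and $a=5$.

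Finally, let $t>D$ and $K(0)\ne0$, and suppose that $w_t(x^*,t)\ne0$ at some $x^*\in\partial\Omega$. We may take $x^*$ inside the left side. Let $\ell_n$ be the forward fourth difference in $x_1$ at $x^*$, with step $\epsilon=n^{-2}$. By Markov's inequality we can take $a=8$. By \eqref{dec}, $\ell_n(V)=-\ell_n(\Gamma_1w_t)+O(\epsilon^{7/2})$. After the substitution $y=x^*+\epsilon\zeta$, the integrand of $\epsilon^{-3}\ell_n(\Gamma_1w_t)$ is $O((1+|\zeta|)^{-3})$. By dominated convergence, this quantity tends to $\gamma K(0)w_t(x^*,t)$, where
\[
\gamma=\int_{\zeta_1>0}\ \sum_{i=0}^4(-1)^i\binom4i\sqrt{(i-\zeta_1)^2+\zeta_2^2}\ d\zeta .
\]
As $A\to\infty$, the integral $\int_{-A}^A\sqrt{s^2+\zeta_2^2}\,d\zeta_2$ equals $-s^2\log|s|$, plus a quadratic polynomial in $s$, plus $o(1)$. Fourth differences annihilate cubics. Integrating in $\zeta_2$ and then in $\zeta_1$, we get
\[
\gamma=-\frac13\sum_{i=1}^4(-1)^i\binom4i\,i^3\log i=\frac{108\log3-176\log2}{3}\ne0 .
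\]
Thus \eqref{ell} holds with $\sigma=6$. Recalling that $w_t=Gu_t$, we arrive at the following theorem.

\begin{theorem}\label{th:lower}
Assume (H) and fix $t$. Then $C^{-1}m^{-\sigma}\le E_m(V(\cdot,t))\le Cm^{-\sigma}$ for all $m$, in each of the following cases.
\begin{enumerate}
\item $\sigma=7/2$, if $0<t<2$, $K(t)\ne0$, and the function $g$ of \eqref{g} is non-zero at some boundary point.
\item $\sigma=4$, if $2\le t<D$, $K(t)\ne0$, and $g$ is non-zero at some corner.
\item $\sigma=6$, if $t>D$, $K(0)\ne0$, and $\int_0^te^{s/c}\,\partial_sS(V(x,s))\,ds\ne0$ at some boundary point $x$.
\end{enumerate}
\end{theorem}

Order six is therefore a saturation order. Suppose that $K(0)\ne0$ and that $E_m(V(\cdot,t))=o(m^{-6})$ for every $t$ in an interval beyond $D$. Then $w_t=0$ on $\partial\Omega$ during that interval. Since $u=w+cw_t$, the firing rate at every boundary point is constant during that interval.

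\section{Numerical Method}

\subsection{Time Discretization}
Let $t_n=nh_t\le T$, with $h_t\le c/4$. Following \cite{LB}, we discretize $cy'+y=f$ by one explicit Euler step and then by second order backward differences:
\[
c\,\frac{y_1-y_0}{h_t}+y_0=f_0,\qquad c\,\frac{3y_n-4y_{n-1}+y_{n-2}}{2h_t}+y_n=f_n\quad(n\ge2).
\]
We denote the resulting sequence by $\cG(y_0,f)$. If $y_0=f_0=0$, then
\begin{equation}\label{b}
y_n=h_t\sum_{i=2}^nb_{n-i}f_i,\qquad b_n=\frac{2\,(z_-^{-n-1}-z_+^{-n-1})}{c\,(z_+-z_-)},\qquad z_\pm=2\pm\sqrt{1-2h_t/c} .
\end{equation}
As $z_\pm>1$, the sequence $b_n$ is bounded and has bounded variation, uniformly in $h_t$. General starting values are treated by subtracting $y_0$ and moving $y_1-y_0$ to the right-hand side. This gives
\begin{equation}\label{bd}
|y_n|+|y_n-y_{n-1}|/h_t\le C\big(|y_0|+\max_i|f_i|\big).
\end{equation}

Suppose that $f_n=f(t_n)$, where $f$ is Lipschitz and $f'$ has bounded variation. The error of the Euler step is $O(h_t^2)$. The backward difference is exact for quadratics, so by Peano's theorem its truncation error is at most $Ch_t\operatorname{Var}_{[t_{n-2},t_n]}y''$. Summing with \eqref{b}, we obtain
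\begin{equation}\label{time}
|y_n-y(t_n)|\le Ch_t^2\big(|y_0|+\|f\|_{\cC^1}+\operatorname{Var}f'\big).
\end{equation}
In particular, the kink of a delayed term at $t=r$ does not reduce the order.

\subsection{Space Discretization}
Divide $\Omega$ into squares of side $h$. Let $Q_h$ be the composite Gaussian rule in the variable $y$ with $k\times k$ nodes in each square, where $k\ge2$ is fixed. Let $R_h$ be the operator $R$ with the integral replaced by $Q_h$. Let $P_m$ be interpolation onto $\Pi_m$ at the tensor grid of the points $\cos\frac{(2i-1)\pi}{2m}$. Its norm is at most $\Lambda=(1+\log m)^2$, by the classical bound for the Lebesgue constant.

For a sequence $U=(U_n)$, let $\bar U$ be its piecewise linear interpolant in time, equal to $U_0$ for $t\le0$. The method of \cite{LB}, written as a collocation method, is
\begin{equation}\label{scheme}
U=\cF(U):=P_m\,\cG\big(V_0,\ I+\kappa^h(U)\big),\qquad\kappa^h_n(U)(x)=Q_h\big[K(r)\,S(\bar U(y,t_n-r))\big].
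\end{equation}
Thus $U_n\in\Pi_m$ and $U_0=P_mV_0$. We assume that the implicit equations are solved exactly.

The quadrature error enters only after integration in time, so the quantity to estimate is $(R_h-R)w$. Fix $x$ and $t$, and subtract the conical part of the integrand by setting
\[
\Psi(y,r)=K(r)\,w(y,t-r)+K(0)\,w_t(x,t)\,r .
\]
The quadrature error of $r=|x-y|$ itself is $O(h^3)$. Indeed, the squares within distance $2h$ of $x$ contribute $O(h^3)$, and a square at distance $s\ge2h$ contributes $O(h^6s^{-3})$.

Consider $f(y_1)=\Psi(y,|x-y|)$ on a horizontal line at distance $a>0$ from $x$. Its first derivative is Lipschitz, and
\[
f''=\Psi_{11}+2\Psi_{1r}\,r'+\Psi_{rr}\,r'^2+\Psi_r\,r'' .
\]
By Theorem \ref{th:time}, \eqref{easy} and \eqref{log}, the functions $\Psi_{11},\Psi_{1r},\Psi_{rr}$ are bounded and of bounded variation along the line. The last of them has at most two jumps, at $r=t$. The function $r'$ is monotone and bounded. Finally, $\Psi_r$ is Lipschitz and vanishes at $y=x$, while $r''=a^2/r^3$ and $|r'''|\le3a^2/r^4$. Hence $(\Psi_rr'')'=O(a^2/r^3)$, and $\int_\Rb a^2r^{-3}dy_1=2$.

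It follows that $\operatorname{Var}f''\le C$. By Peano's theorem the one-dimensional quadrature error is $O(h^3)$, and by continuity this also holds for $a=0$. Vertical lines are treated alike. Since the weights are positive, we may apply these bounds to the two variables in turn, with the following result.

\begin{theorem}\label{th:quad}
Under (H), for $k\ge2$ and $0\le t\le T$, we have $\|(R_h-R)w(\cdot,t)\|\le Ch^3$.
\end{theorem}

\subsection{Stability}
A direct use of Gronwall's inequality would produce the factor $e^{C\Lambda}$, which grows faster than any power of $m$. We avoid it by showing that summation in time makes the delayed term Lipschitz in $x$.

Let $X$ be the set of sequences in $\Pi_m$ with $U_0=P_mV_0$ and $\|U_n-U_{n-1}\|\le C_0\Lambda h_t$. Since $S$ is bounded, \eqref{bd} shows that $\cF$ maps every sequence into $X$ if the constant $C_0$ is large enough. Let $U,U'\in X$, and put $e=U-U'$ and $\varepsilon_n=\max_{i\le n}\|e_i\|$. By \eqref{b}, $\cF(U)_n-\cF(U')_n=P_mf_n$, where $f_n=Q_h[K(r)\phi_n(y,r)]$ and
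\[
\phi_n(y,r)=h_t\sum_{i=2}^nb_{n-i}\big[S(\bar U)-S(\bar U')\big](y,t_i-r).
\]
Clearly $|\phi_n|\le Ch_t\sum_{i\le n}\varepsilon_i$. For $jh_t<r<(j+1)h_t$,
\[
-\partial_r\phi_n=\sum_{i=2}^nb_{n-i}\,S'(\bar U)\,(e_{i-j}-e_{i-j-1})+h_t\sum_{i=2}^nb_{n-i}\big[S'(\bar U)-S'(\bar U')\big]\partial_t\bar U',
\]
where the interpolants are evaluated at $(y,t_i-r)$ and $e_i=0$ for $i\le0$. The second sum is $O(\Lambda\varepsilon_n)$. In the first, the factor $b_{n-i}S'(\bar U)$ is bounded and has variation $O(\Lambda)$ in $i$. Summation by parts shows that this sum is also $O(\Lambda\varepsilon_n)$. So $f_n$ has Lipschitz constant $O(\Lambda\varepsilon_n)$, and Jackson's theorem gives
\[
\|P_mf_n\|\le\|f_n\|+(1+\Lambda)E_m(f_n)\le Ch_t\sum_{i\le n}\varepsilon_i+C\Lambda^2m^{-1}\varepsilon_n .
\]
In the norm $\max_ne^{-\lambda t_n}\|U_n\|$, the Lipschitz constant of $\cF$ on $X$ is thus at most $C(h_t+\lambda^{-1}+\Lambda^2/m)$. We fix $\lambda$ large and apply the Banach fixed point theorem.

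\begin{theorem}\label{th:stab}
Under (H) there are $h_0>0$ and $m_0$ such that, for $h_t\le h_0$, $m\ge m_0$ and every $h$, the scheme \eqref{scheme} has a unique solution $U$. For every $U'\in X$,
\[
\max_n\|U_n-U'_n\|\le C\max_n\|\cF(U')_n-U'_n\| .
\]
\end{theorem}

\subsection{Error Analysis}
Comparing $U$ with $P_mV$ would give only order $7/2$ at all times. We therefore correct $P_mV$ by the first two terms of the response to the interpolation error. Define
\[
\rho=P_m(V-V_0)-(V-V_0),\qquad Bf=P_mR_hG(qf),\qquad\tilde V=P_mV+B\rho+B^2\rho .
\]
With $\xi=\rho+B\rho+B^2\rho$ we have $\tilde V=V+\xi+(P_mV_0-V_0)$, and the last term is $O(m^{-6})$.

We first compute $\cF(\tilde V)$. The operator $B$ has norm $O(\Lambda)$ on bounded functions. It also has norm $O(\Lambda)$ on functions which are $\cC^2$ in time and vanish at $t=0$. By \eqref{easy}, $\|\partial_t^i\rho\|\le C\Lambda/m$ for $i\le2$. Hence $\tilde V$ is $\cC^2$ in time on $[0,T]$, uniformly in $m$ and $h$. Its grid values lie in $X$ if $C_0$ was chosen large, and its linear interpolation in time has error $O(h_t^2)$. By Theorem \ref{th:upper}, $\|\xi\|^2\le C\Lambda^6m^{-7}$, and so
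\[
S(\tilde V)-S(P_mV_0)=u+q\xi+O(m^{-6}).
\]
Apply \eqref{time} to the smooth part of the forcing, and to $S(\tilde V(y,t-r))-S(P_mV_0(y))$ for each $x$ and each quadrature node $y$. We obtain, at the grid times,
\[
\cF(\tilde V)=P_m(W+R_hw)+B\xi+O\big(\Lambda(h_t^2+h^4+m^{-6})\big).
\]
By \eqref{int} and Theorem \ref{th:quad}, this becomes
\begin{equation}\label{defect}
\cF(\tilde V)-\tilde V=B^3\rho+O\big(\Lambda(h_t^2+h^3+m^{-6})\big).
\end{equation}

Next we show that each application of $B$ gains one integration in time. We have
\[
J^jG(qf)(t)=\int_0^t\omega_j(t-s)\,q(s)f(s)\,ds,\qquad\omega_j=J^j(e^{-t/c}/c),
\]
and the derivatives of $\omega_j$ of order less than $j$ vanish at zero. By Theorem \ref{th:time}, $q$ has three bounded time derivatives, so we may integrate by parts three times. The boundary terms contain $J^if(t)$ only for $j<i\le3$. As $J$ commutes with $P_mR_h$, we get, for $j=0,\dots,3$,
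\begin{equation}\label{gain}
\|J^jBf(t)\|\le C\Lambda\Big(\sum_{j<i\le2}\ \sup_{t-D\le s\le t}\|J^if(s)\|+\sup_{0\le s\le T}\|J^3f(s)\|\Big).
\end{equation}

By Theorem \ref{th:upper}, $J^3\rho=O(\Lambda m^{-6})$ on $[0,T]$. Applying \eqref{gain} three times, we find on the whole interval
\begin{gather*}
J^jB\rho=O(\Lambda^2m^{-6})\quad(j=2,3),\qquad J^jB^2\rho=O(\Lambda^3m^{-6})\quad(j=1,2,3),\\
B^3\rho=O(\Lambda^4m^{-6}).
\end{gather*}
Theorem \ref{th:stab} and \eqref{defect} now give
\[
\|U_n-V(\cdot,t_n)\|\le\|\xi(\cdot,t_n)\|+C\Lambda(h_t^2+h^3)+C\Lambda^4m^{-6}.
\]

It remains to estimate $\xi$. Since $J\rho=O(\Lambda m^{-9/2})$, \eqref{gain} shows that $\xi=\rho+O(\Lambda^3m^{-9/2})$ at all times, and $\rho$ is bounded by Theorem \ref{th:upper}. Now let $3D<t_*<T$. On $[t_*-2D,T]$, both $\rho$ and $J^3\rho$ are $O(\Lambda m^{-6})$. So are $J\rho$ and $J^2\rho$, because on a fixed interval $\|f'\|+\|f''\|\le C(\|f\|+\|f'''\|)$. By \eqref{gain}, $J^jB\rho=O(\Lambda^2m^{-6})$ on $[t_*-D,T]$ for $j=0,\dots,3$. One more application gives $B^2\rho=O(\Lambda^3m^{-6})$ on $[t_*,T]$. This completes the proof of convergence.

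\begin{theorem}\label{th:conv}
Assume (H), $k\ge2$, $h_t\le h_0$ and $m\ge m_0$, and fix $t_*\in[0,T)$. The solution of \eqref{scheme} satisfies
\[
\max_{t_*\le t_n\le T}\|U_n-V(\cdot,t_n)\|\le C\,(h_t^2+h^3)\log^2m+C\,m^{-\sigma}\log^8m,
\]
where $C$ depends only on the data, $k$, $T$ and $t_*$. One can always take $\sigma=7/2$. One can take $\sigma=4$ if $t_*\ge2$, $\sigma=9/2$ if $t_*>D$, and $\sigma=6$ if $t_*>3D$.
\end{theorem}

Since $U_n\in\Pi_m$, the exponents $7/2$, $4$ and $6$ cannot be improved under the respective conditions of Theorem \ref{th:lower}.

We finally examine the term $h^3$, which replaces the $h^{2k}$ found in \cite{LB} for the equation without delay. Suppose that $K(0)\ne0$ and $w_t(x^*,t)\ne0$ for an interior point $x^*$ and some $t\in(D,T)$. Let $y^*$ be a quadrature node nearest to $x^*$, and $t_n$ a grid time nearest to $t$. Apply to $R_hw(\cdot,t_n)$ the central fourth difference in $x_1$ at $y^*$, with step $\epsilon h$ and $\epsilon$ small.

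The term of the node $y^*$ has a cone there, and its weight is comparable to $h^2$. It contributes at least $C^{-1}\epsilon h^3$ in modulus. The other nodes $y$ contribute
\[
O\Big(\epsilon^4h^4\sum_{y\ne y^*}h^2|y-y^*|^{-3}\Big)=O(\epsilon^4h^3).
\]
The same difference of $Rw=V-W$ is $O(h^{7/2})$, by Theorem \ref{th:upper} and Bernstein's theorem. Fixing $\epsilon$, we get $\|(R_h-R)w(\cdot,t_n)\|\ge C^{-1}h^3$ for small $h$ and $h_t$.

The function $(R_h-R)w$ is uniformly Lipschitz in $x$, and every point is within $O(1/m)$ of a Chebyshev node. At these nodes, \eqref{scheme}, \eqref{bd} and \eqref{time} give
\[
U_n-V=(R_h-R)w+O\big(h_t^2+h^4+\max_i\|U_i-V(\cdot,t_i)\|\big).
\]
We conclude that more Gaussian nodes do not raise the order.

\begin{theorem}\label{th:h}
Under the assumptions of Theorem \ref{th:conv}, let $K(0)\ne0$ and $w_t\not\equiv0$ on $\Omega\times(D,T)$. For every fixed $k\ge2$ and all sufficiently small $h$ and $h_t$,
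\[
\max_n\|U_n-V(\cdot,t_n)\|\ge C^{-1}h^3-C(h_t^2+m^{-1}).
\]
Hence, for $t_*=0$, the exponent of $h$ in Theorem \ref{th:conv} cannot be increased.
\end{theorem}

\subsection{Complexity Analysis}
With $N=2k/h$ quadrature nodes in each direction, one evaluation of $\kappa^h$ at the Chebyshev nodes takes $O(m^2N^2)$ operations. Choose $h_t$ of order $N^{-3/2}$ and $m$ of order $N^{1/2}$. For $t\ge t_*>3D$, Theorem \ref{th:conv} gives the error $O(N^{-3}\log^8N)$, at a cost of $O(N^3)$ per evaluation instead of $O(N^4)$. The choice $m=N^{1/2}$ appears in \cite{LB} as an illustration. For the delayed equation it balances the interpolation and quadrature bounds at late times. By contrast, in case 1 of Theorem \ref{th:lower}, an error $O(N^{-3})$ requires $m\ge C^{-1}N^{6/7}$, and most of the saving is lost.

\section{Examples}

{\bf Example 1.} Let $K(r)=e^{-r^2}$, $S=\tanh$, $I\equiv1$ and $V_0\equiv0$. Then $g=1/c$, and \eqref{V2} gives
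\[
V_t=e^{-t/c}/c+GR(qV_t).
\]
As $K$ and $q$ are positive, there can be no first time at which $V_t$ vanishes at a point. Hence $\partial_tS(V)>0$ for all $t\ge0$, and all the conditions of Theorem \ref{th:lower} hold. The order of best approximation is exactly $7/2$ at every $t\in(0,2)$, exactly $4$ at every $t\in[2,D)$, and exactly $6$ at every $t>D$. With the same data and no delay, the solution is an entire function of $x$, and $E_m$ decays faster than any geometric sequence.

\medskip
{\bf Example 2.} In Example 4 of \cite{LB} one has $c=v=1$, $K(r)=e^{-r^2}$, $S(V)=V$ and $V_0=e^{-|x|^2}$. The input is chosen so that $e^{-t}V_0$ solves the equation without delay, that is, $I=-e^{-t}\kappa_0$. The solution is bounded on $[0,T]$, so we may modify $S$ outside its range to satisfy (H). By \eqref{g}, $g=-V_0$, which vanishes nowhere. The delayed solution is plotted in \cite{LB} at $t=0.5$, $1$, $1.5$ and $2$. Its order of best approximation is exactly $7/2$ at the first three instants and exactly $4$ at the last.

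\section{Conclusions}
For smooth data and a constant history on a square, a finite propagation speed limits the Chebyshev rank reduction to an algebraic order, unless the amplitudes in Theorem \ref{th:lower} vanish. The order rises from $7/2$ to $4$ when the straight fronts leave the domain, and to $6$ when the circular fronts leave. The fully discrete method is stable for small $h_t$ and large $m$, with no relation between $h_t$, $h$ and $m$. Up to logarithms, it recovers order six in $m$ after three maximal delays, without any restart.

We have not decided whether the method already has order six for $D<t\le3D$, nor the exact order of best approximation at the single instant $t=D$. The powers of $\log m$ have not been optimized.

\end{document}
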